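# Sharp limits on the tuning tolerance of dissipative solitons in excitatory plastic feed-forward networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the plastic feed-forward network of Grytskyy, Diesmann and Helias, stable propagation of localized activity requires finely tuned parameters. We determine how much of this tuning a better gain function or learning rule can save. We admit every bounded non-decreasing gain with a silent rest state, and every continuous local rule with positive weights whose synaptic drive does not decrease with the presynaptic rate. The wiring is symmetric, translation invariant and of finite range. Each neuron takes its smallest equilibrium rate, as it does under Hebbian learning from unpotentiated weights.

The tolerance is the largest ratio of two overall synaptic scales at each of which some localized input persists and none fills the network. For $K$ consecutive inputs per neuron, the best possible tolerance is exactly $(K+1)/(K-1)$. For a square window in two dimensions it is exactly $(K+1)/(K-\sqrt K)$. In any dimension it lies between $K/(K-m)$ and $(K+m)/(K-m)$, where $m<K$ is the largest number of inputs on one hyperplane. We also find the exact value for all weighted one-dimensional wirings and, for consecutive inputs, a sharp lower bound on the decay velocity of sub-critical bumps.

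## Introduction

Grytskyy, Diesmann and Helias [1] studied layers of rate neurons coupled by Hebbian synapses. In a diffusion approximation, they found that self-reproducing bumps with a plateau exist only if a minimum of a certain potential is exactly zero. Otherwise activity decays or explodes. This leaves open whether fine-tuning is due to the approximation, the learning rule or the architecture.

On a lattice, fronts can be pinned over an interval of parameters [2], so a well-designed network might have a wide operating range. For static couplings in one dimension, the closest results come from coding theory. Yedla et al. [3] and Kudekar, Richardson and Urbanke [4] confine pinning to potential differences of order $1/K$, the latter for general monotone nonlinearities. Their arguments rest on a potential, which a general learning rule does not supply. For binary units in the plane, Gravner and Griffeath [5] identified the role of neighbors lying on a line through the origin, and Levy [6] gives explicit pinning constants for Gaussian coupling. For monotone automata with several activity levels, the erosion of finite patterns is characterized in one dimension [7], but that characterization fails in higher dimensions [8].

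Here we optimize the operating range over all gains and excitatory local rules of the class defined below, without a diffusion approximation or a potential. The main observation is that a network with stronger synapses dominates a spatially compressed copy of the weaker one. For the architecture of [1], this gives a sharp inequality between bump widths in every layer. For general wiring it gives a geometric criterion under which survival at one scale forces explosion at a larger one. We then construct networks that reach the resulting bounds in one dimension and for square windows. For every other wiring they achieve at least half of the permitted relative range.

## Results

### Model definition

Each layer is a copy of $\mathbb Z^d$. Neuron $x$ receives input from neuron $x+v$ of the previous layer with a fixed structural factor $J(v)\ge0$. The function $J$ is even and has finite support not contained in a hyperplane.

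We write $J[\mathcal C]$ for the sum of $J(v)$ over all $v$ satisfying a condition $\mathcal C$. Let $K$ be the total weight of $J$, let $m<K$ be the largest weight on an affine hyperplane, and let $R$ be the largest $|v|$ in the support. The architecture of [1], which we call the *chain*, has $d=1$ and $J=\mathbf 1_{[-k,k]}$ with $k\geq1$. There $K=2k+1$ and $m=1$.

Given the rates $r$ of the previous layer, the rate $s$ and the weights $w_v$ of neuron $x$ obey

$$
s=f\Big(\lambda\sum_vJ(v)\,w_v\,r(x+v)\Big),\qquad 
\dot w_v=\alpha\big(W(s,r(x+v))-w_v\big), \tag{1}
$$

with $\alpha>0$. The overall synaptic scale $\lambda>0$ is the parameter to be tuned. We call $(f,W)$ *admissible* if

- $f:[0,\infty)\to[0,\infty)$ is bounded and non-decreasing, with $f(0)=0$;
- $W$ is continuous and positive on $[0,\infty)^2$, and the drive $\phi(s,r)=rW(s,r)$ is non-decreasing in $r$.

The rule is *Hebbian* if $W$ is non-decreasing in both arguments. Ref. [1] uses $W=w_0+(\gamma/\alpha)sr$ and a shifted logistic gain. Admissible rules also include homeostatic ones, in which $W$ decreases with $s$.

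The equilibrium rates of successive layers are defined by $r_{n+1}=T_\lambda r_n$, where

$$
T_\lambda r(x)=\inf\Big\{s\ge0:\ f\Big(\lambda\sum_vJ(v)\,\phi(s,r(x+v))\Big)\le s\Big\}. \tag{2}
$$

For continuous $f$, this is the smallest equilibrium of (1).

It is also the equilibrium selected by Hebbian learning. Let $f$ and a Hebbian $W$ be locally Lipschitz, and let all weights start at a common value $w_{\rm in}\ge0$. For continuous time courses $s$ and $r$, the weight is

$$
w[s,r](t)=e^{-\alpha t}w_{\rm in}+\alpha\int_0^te^{-\alpha(t-t')}W(s(t'),r(t'))\,dt'. \tag{3}
$$

Thus (1) is a Volterra equation for $s$, solved by Picard iteration from $s^{(0)}=0$. Suppose that $w_{\rm in}\le W(0,0)$ and that the presynaptic rates are non-decreasing in time with finite limits. By induction, each iterate is non-decreasing in time and lies below every element of the set in (2) formed with these limits. Hence $s(t)$ increases to the smallest equilibrium. For a constant stimulus this applies to one layer after another, which gives (2).

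An *input* is a finitely supported profile $r_0\ge0$. A scale $\lambda$ *sustains* activity if some input has $\limsup_n\max_xr_n(x)>0$. It is *explosive* if, for some input and some $h>0$, we have $\liminf_nr_n(x)\ge h$ for every $x$. The *operating range* $\Lambda$ consists of the scales that sustain activity and are not explosive. The best tolerance allowed by the wiring is

$$
\tau_J=\sup\{\lambda'/\lambda:\ \lambda,\lambda'\in\Lambda\text{ for some admissible }(f,W)\}.
$$

Our basic tool is a comparison principle:

$$
\lambda\,J[r(x+v)\ge h]\le\lambda'J[r'(x'+v)\ge h]\ \text{ for all }h>0
\quad\Longrightarrow\quad T_\lambda r(x)\le T_{\lambda'}r'(x'). \tag{4}
$$

To prove it, let $h_1<h_2<\dots$ be the finitely many positive rates seen by either neuron, and put $h_0=0$. Then

$$
\sum_vJ(v)\phi(s,r(x+v))=\sum_{i\geq1}\big(\phi(s,h_i)-\phi(s,h_{i-1})\big)\,J[r(x+v)\ge h_i].
$$

The coefficients are non-negative. So the primed neuron has at least as much drive for every $s$, and (4) follows from (2).

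In particular, $T_\lambda r$ is monotone in $\lambda$ and $r$. The map also preserves finite support and commutes with translations and with $x\mapsto-x$.

### Bump widths at two synaptic scales

Present to the chain the input $a\mathbf 1_{[-X_0,X_0]}$, with $a>0$ and integer $X_0\ge0$. Its width is $S_0=2X_0+1$. Fix $h>0$, and let $S_n$ and $S'_n$ count the neurons of layer $n\ge1$ with rate at least $h$, at scales $\lambda$ and $\lambda'$.

**Width inequality.** *For every admissible $(f,W)$, if $\lambda'/\lambda\ge(K+1)/(K-1)$ and $S_n>0$, then*

$$
\lambda'\,\big[S_0+n(K-1)-S'_n\big]\ \le\ \lambda\,\big[S_0+n(K+1)-S_n\big]. \tag{5}
$$

For the proof, put

$$
\kappa=\lambda/\lambda',\qquad \nu=k-\kappa(k+1)\ge0,\qquad b_n=(1-\kappa)X_0+n\nu\ge0 .
$$

We show by induction that

$$
r'_n(x')\ge r_n(x)\qquad\text{whenever}\qquad |x'|<\kappa|x|+b_n+1. \tag{6}
$$

For $n=0$ only $|x|\le X_0$ matters. Then $|x'|<X_0+1$, so (6) holds.

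Assume (6) for $n$, and let $|x'|<\kappa|x|+b_{n+1}+1$. Take any positive level reached by $r_n$, and let $X$ be the largest $|y|$ at which it is reached. By (6), $r'_n$ reaches this level on all of $[-X',X']$, where $X'=\lceil\kappa X+b_n\rceil$. The number of inputs at or above the level is therefore at most

$$
\min\{K,\ 2X+1,\ X-|x|+k+1\}_+
$$

for neuron $x$. For neuron $x'$ it is at least the same expression in $X'$ and $x'$. We have $2X'+1\ge\kappa(2X+1)$ and

$$
X'-|x'|+k+1>\kappa(X-|x|)-\nu+k=\kappa\,(X-|x|+k+1).
$$

So the primed count is at least $\kappa$ times the unprimed one, at every level. The comparison principle (4) gives (6) for $n+1$.

Applying (6) at level $h$, where $S_n\le2X+1$, we obtain

$$
S'_n\ge2(\kappa X+b_n)+1\ge\kappa S_n+(1-\kappa)S_0+n\big[(K-1)-\kappa(K+1)\big].
$$

Multiplication by $\lambda'$ gives (5).

The inequality is sharp. Consider the *step network*, with $W=1$ and $f(u)=\mathbf 1_{u\ge1}$, and let $S_0$ be large compared with $nK$. For integers $1\le j'<j\le K$, the scale $\lambda=1/j$ gives $S_n=S_0+n(K+1-2j)$. A scale $\lambda'$ just below $1/j'$ gives $S'_n=S_0+n(K-1-2j')$. The right side of (5) equals $2n$, and the left side tends to $2n$ as $\lambda'\uparrow1/j'$.

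For Hebbian rules with $f$ and $W$ locally Lipschitz, (5) also holds at every moment of the learning process (1). Here the common initial weight $w_{\rm in}\ge0$ is arbitrary, and the amplitude $a(t)\ge0$ may be any continuous function.

To see this, read (6) as an inequality between time courses. Let $\psi$ be an order-preserving map from time courses to $[0,\infty)$ with $\psi(0)=0$. The real profiles $\psi\circ r_n$ and $\psi\circ r'_n$ inherit (6), so the count above gives

$$
\lambda\sum_{|v|\le k}\psi(r_n(x+v))\le\lambda'\sum_{|v|\le k}\psi(r'_n(x'+v)).
$$

Take $\psi(r)=w[s^{(j)},r](t)\,r(t)$, where $s^{(j)}$ is the $j$th Picard iterate of neuron $x$. Since (3) is monotone in $s$, the inequality $s^{(j)}\le s'^{(j)}$ implies $s^{(j+1)}\le s'^{(j+1)}$. The limit $j\to\infty$ gives (6) in the next layer.

### Finite depth and decay of sub-critical bumps

Suppose that a chain of depth $M$ has to preserve the width of a bump to within $\Delta<\min\{S_0,M(K-1)\}$ at both scales. Then (5) gives

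$$
\frac{\lambda'}{\lambda}\le\frac{K+1+\Delta/M}{K-1-\Delta/M}. \tag{7}
$$

For the values $K=41$ and $M=400$ of [1], with $\Delta=40$, this is less than $1.056$ for every admissible gain and rule.

The width inequality also limits the life of the meta-stable bumps of [1]. Suppose that $S'_n\le S_0+\Delta$ for all $n$, and reduce the scale by a factor $\tau=\lambda'/\lambda>(K+1)/(K-1)$. Then

$$
S_n\le\Big(S_0+\tau\Delta-n\big[\tau(K-1)-(K+1)\big]\Big)_+ . \tag{8}
$$

Up to a constant offset, the bump loses at least $\tau(K-1)-(K+1)$ neurons per layer. The step network with $j'=k$ and $j>k+1$ shows that this velocity bound is sharp.

### A criterion for explosion

We now allow any wiring and any persisting input.

**Explosion criterion.** *Let $\tau>1$. Suppose that for each unit vector $e$ there is a vector $\xi$ with*

$$
J[v\cdot\xi\le z]\le\tau\,J[v\cdot e<z]\qquad\text{for all }z\in\mathbb R. \tag{9}
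$$

*Then, for every admissible $(f,W)$, the scale $\tau\lambda$ is explosive whenever $\lambda$ sustains activity. In particular, $\tau_J\le\tau$.*

The proof has four steps. We write $T'=T_{\tau\lambda}$.

*Uniformity in the direction.* Only the finitely many values $z=v\cdot\xi$ matter in (9), and the condition on its right side is a strict inequality. So the same $\xi$ works, with a positive margin, for all directions near $e$. By compactness of the sphere there are $\nu>0$ and $C$ such that every $e$ has a $\xi$ with $|\xi|\le C$ and

$$
J[v\cdot\xi\le z]\le\tau\,J[v\cdot e\le z-\nu]\qquad\text{for all }z. \tag{10}
$$

*Choice of an amplitude.* Let $r_n$ be a solution at scale $\lambda$ with $\delta=\limsup_n\max_xr_n(x)>0$. Since $W$ is continuous and positive, we can choose $0<h<\delta<H$ with

$$
\phi(s,H)\le\tau\,\phi(s,h)\qquad\text{for }0\le s\le\sup f .
$$

Only these $s$ matter in (2). Identifying numbers with constant profiles, we get $T'h\ge T_\lambda H=:a$.

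Eventually $r_n\le H$, and then $r_{n+1}\le a$. Hence $a>0$. After discarding finitely many layers we may assume that $r_0\le a$, with support in $|x|\le D$ for some $D$. We fix a layer $N$ and a site $x_*$ such that

$$
r_N(x_*)\ge h,\qquad N\nu\ge CD+R+2 .
$$

*Half-spaces advance.* Fix $e$, its vector $\xi$, and a real number $c$. Start the stronger network from $r'_0=a\mathbf 1_{y\cdot e\le c}$, and put $b_n=c-CD+n\nu$. We claim that

$$
r'_n(x')\ge r_n(x)\qquad\text{whenever}\qquad x'\cdot e\le x\cdot\xi+b_n. \tag{11}
$$

For $n=0$ this holds because $x\cdot\xi\le CD$ on the support of $r_0$.

Assume (11) for $n$, and let $x'\cdot e\le x\cdot\xi+b_{n+1}$. For a positive level reached by $r_n$, let $X$ be the maximum of $y\cdot\xi$ over the sites reaching it, and put $z=X-x\cdot\xi$. The inputs of $x$ reaching the level have weight at most $J[v\cdot\xi\le z]$. If $v\cdot e\le z-\nu$, then $(x'+v)\cdot e\le X+b_n$, so $r'_n(x'+v)$ reaches the level by (11). Now (10) and (4) complete the induction.

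We may assume $x_*\cdot\xi\ge0$, since otherwise the mirror image of the solution can be used. Then (11) gives $r'_N\ge h$ on $y\cdot e\le c+R+2$. One further layer restores the amplitude, because $T'h\ge a$. With $P=N+1$, which depends on neither $e$ nor $c$, we have

$$
T'^P\big(a\mathbf 1_{y\cdot e\le c}\big)\ge a\mathbf 1_{y\cdot e\le c+2}. \tag{12}
$$

*Balls grow.* This passage from half-spaces to balls is a standard device in the theory of spreading [5, 9]. Let $Y\ge\max\{3,(PR)^2\}$ and $|x|\le Y+1$. Write $x=|x|e$ and put $c=|x|-2$. The value of $T'^Pr$ at $x$ depends only on sites $y$ with $|y-x|\le PR$. If such a site has $y\cdot e\le c$, then

$$
|y|^2\le|x|^2-4|x|+(PR)^2\le(Y+1)(Y-3)+(PR)^2\le Y^2 .
$$

Thus (12) implies $T'^P(a\mathbf 1_{|y|\le Y})\ge a\mathbf 1_{|y|\le Y+1}$.

Start from the input $a\mathbf 1_{|y|\le Y}$ and iterate. For $0\le i<P$, layer $jP+i$ has rate at least $T'^ia$ on $|y|\le Y+j-iR$. These $P$ constants are positive, since $T'^Pa\ge a$ and $T'0=0$. So $\tau\lambda$ is explosive, and by monotonicity so is every larger scale.

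### Upper bounds on the tolerance

The simplest choice in (9) is a slight compression, $\xi=\kappa e$ with $\kappa<1$. For $z<0$, the condition $v\cdot e\le z/\kappa$ implies $v\cdot e<z$. For $\kappa$ close to $1$, each interval $[z,z/\kappa]$ with $z\ge0$ contains at most one of the values $v\cdot e$. So (9) holds in direction $e$ with

$$
\tau_e=\max_{z\ge0}\frac{J[v\cdot e\le z]}{J[v\cdot e<z]}\le1+\frac{2m_e}{K-m_e}. \tag{13}
$$

Here $m_e$ is the largest weight on a hyperplane normal to $e$, and we used $J[v\cdot e<0]\ge(K-m_e)/2$. It follows that $\tau_J\le(K+m)/(K-m)$.

For a square window this bound on $\tau_J-1$ is about twice too large. The exact constant is obtained by tilting $\xi$ away from $e$. Let $J$ be the indicator of $[-k,k]^2$, with $L=2k+1$ and $K=L^2$. We verify (9) for

$$
\tau=\frac{K+1}{K-L}=1+\frac{k+1}{kL}.
$$

The condition is invariant under the symmetries of the square and under a common rescaling of $e$ and $\xi$. Three cases remain.

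*Neither axial nor diagonal.* Consecutive lattice points on a line normal to $e$ differ by at least $2$ in some coordinate. Hence $m_e\le k+1$, and (13) gives $\tau_e\le1+2(k+1)/(K-L)=\tau$.

*Axial, $e=(1,0)$.* Take $\xi=(L,1)/(\tau L)$. On the window, $Lv_1+v_2$ takes each integer value of modulus at most $(K-1)/2$ exactly once. Since $\tau Lk=(K+1)/2$, we have

$$
J[v\cdot\xi\le z]\le\min\{K,\ \tau L(z+k)_+\},\qquad J[v_1<z]\ge\min\{K,\ L(z+k)_+\}.
$$

These two inequalities give (9).

*Diagonal, $e=(1,1)$.* Take $\xi=(1-\eta^2,1-\eta)$ with small $\eta>0$. The right side of (9) is constant on each interval $(j-1,j]$ with $j\in\mathbb Z$, so it suffices to check $z=j$. There the left side exceeds $J[v_1+v_2<j]$ by the number of window points with

$$
v_1+v_2=j,\qquad v_2+\eta v_1\ge0 .
$$

For $j\ge0$ this excess is at most $k+1$, while $J[v_1+v_2<j]\ge kL$. For $j<0$ the extra points have $1\le v_2\le k+j$. The excess is then $(k+j)_+$, while $J[v_1+v_2<j]\ge L(k+j)_+$. In both cases the excess is at most $(\tau-1)J[v_1+v_2<j]$, as required.

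### Networks with the largest tolerance

We can now state the main result.

**Optimal tolerance.** *For the admissible networks (2) with wiring $J$ as in the model definition,*

$$
\tau_J=\frac{K+1}{K-1}\qquad\text{for the chain}, \tag{14}
$$

$$
\tau_J=\frac{K+1}{K-\sqrt K}\qquad\text{for the square window in }d=2, \tag{15}
$$

$$
\tau_J=\max_{z\ge0}\frac{J[v\le z]}{J[v<z]}\qquad\text{for every }J\text{ in }d=1, \tag{16}
$$

$$
\frac K{K-m}\le\tau_J\le\frac{K+m}{K-m}\qquad\text{for every }J\text{ in every dimension}. \tag{17}
$$

*The same statements hold if only Hebbian rules are allowed.*

All upper bounds were proved in the previous section. The examples use two consequences of monotonicity. A nonzero input with $T_\lambda r\ge r$ persists. A profile with $T_\lambda\bar r\le\bar r$ bounds all later layers once it bounds one.

*Chain and square.* Choose one vector from each pair $\pm v\ne0$ in the support of $J$. Let $Z$ be the finite set of all subset sums of the chosen vectors. For every $x\in Z$ and every pair, at least one of $x\pm v$ lies in $Z$. Therefore

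$$
J[x+v\in Z]\ge\frac{K+J(0)}2\qquad(x\in Z). \tag{18}
$$

For both windows, the step network thus sustains activity when $\lambda\ge2/(K+1)$.

A neuron outside an interval of the chain has at most $(K-1)/2$ inputs inside it. For the square, a neuron outside an axis-parallel rectangle has at most $(K-L)/2$ inputs inside it. Activity therefore stays in a bounded set when $\lambda<2/(K-1)$ or $\lambda<2/(K-L)$, respectively. This proves (14) and (15).

*The logistic Hebbian chain.* The value (14) is also approached within the family used in [1]. In suitable units that family is

$$
W=1+gsr,\qquad f(u)=\frac1{1+e^{-\beta(u-1)}}-\frac1{1+e^{\beta}} .
$$

Fix $g\ge0$ and $1/(k+1)<\lambda<1/k$. We show that $\lambda\in\Lambda$ for all large $\beta$. Choose $\varepsilon\in(0,1)$ with

$$
\lambda(k+1)(1-\varepsilon)>1,\qquad u_1:=\lambda(1+g\varepsilon)(k+K\varepsilon)<1 .
$$

Let $I$ be an interval of at least $K$ sites. By the first inequality, $r=(1-\varepsilon)\mathbf 1_I$ satisfies $T_\lambda r\ge r$ for large $\beta$.

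Let $\bar r$ equal $1$ on $I$ and $\varepsilon2^{-j}$ at distance $j\ge1$ from $I$. At distance $j$, the argument of $f$ in (2) with $s=\varepsilon2^{-j}$ is at most

$$
\min\{u_1,\ \lambda(1+g)K2^{k-j}\}.
$$

We have $f\le1$ everywhere, and $f(u)\le\beta e^{-\beta(1-u_1)}u$ on $[0,u_1]$. So $T_\lambda\bar r\le\bar r$ for large $\beta$, uniformly in $I$. For any input, the first layer lies below such a profile, and explosion is excluded.

*Neurons that perform successive tests.* The remaining examples use plasticity to make different output levels depend on different input levels. Fix a map $\pi:\{1,\dots,\ell\}\to\{1,\dots,\ell\}$ and thresholds $\theta_1,\dots,\theta_\ell>0$. Fix also two scales, for each of which no $\theta_i/\lambda$ is a subset sum of the weights $J(v)$. This excludes only finitely many scales.

We construct a Hebbian network with rates $0=\rho_0<\rho_1<\dots<\rho_\ell$, called levels $0,\dots,\ell$, with the following property. At either scale, a neuron whose inputs take these rates has level at least $i$ exactly when it passes tests $1,\dots,i$, where test $j$ is

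$$
\lambda\,J\big[\text{level of }x+v\ge\pi(j)\big]>\theta_j. \tag{19}
$$

Take $\rho_1,\dots,\rho_\ell$ in $[1-\varepsilon,1]$. Put $\chi_0=1$. For $j\ge1$, let $\chi_j$ be continuous and non-decreasing, equal to $0$ up to $\rho_{j-1}$ and to $1$ from $\rho_j$ on. Define

$$
W(s,r)=1+\sum_{j=1}^\ell\varepsilon^{-j}\chi_{j-1}(s)\,\chi_{\pi(j)}(r),\qquad 
f(u)=\max\big(\{0\}\cup\{\rho_j:\ u\ge\varepsilon^{-j}\theta_j\}\big).
$$

For small $\varepsilon$ the thresholds $\varepsilon^{-j}\theta_j$ increase with $j$, and

$$
\varepsilon^j\phi(\rho_{j-1},\rho_l)=\mathbf 1_{l\ge\pi(j)}+O(\varepsilon).
$$

Let $F(s)$ be the value of $f$ in (2). It is non-decreasing in $s$. For small $\varepsilon$, passing test $j$ gives $F(\rho_{j-1})\ge\rho_j$, and failing it gives $F(\rho_{j-1})\le\rho_{j-1}$.

If tests $1,\dots,i$ are passed, then $F(s)>s$ for all $s<\rho_i$. If in addition test $i+1$ fails or $i=\ell$, then $F(\rho_i)\le\rho_i$. So (2) equals $\rho_i$, as claimed.

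*General wiring in one dimension.* Let $z_0\in\{0,\dots,R\}$ attain the maximum in (16), and put $p_+=J[v\le z_0]$ and $p_-=J[v<z_0]$. Take $\ell=R+z_0$ and

$$
(\pi(i),\theta_i)=
\begin{cases}
(i+R,\ J(R)/K), & i\le z_0,\\
(i-z_0,\ 1), & i>z_0 .
\end{cases}
$$

Choose both scales in $(1/p_+,1/p_-)$. For an integer $X\ge\ell+R$, consider the profile that has level at least $i$ exactly on $|x|\le X-i$. By symmetry it suffices to examine $x\ge0$.

For $i\le z_0$, the weight counted by test $i$ is at least $J(R)$ if $x\le X-i$, and zero otherwise. For $i>z_0$, it is at least $p_+$ if $x\le X-i$, and at most $p_-$ otherwise. Since $\lambda>1/p_+\ge1/K$, test $i$ is passed exactly on $|x|\le X-i$.

The profile therefore reproduces itself, with a plateau of arbitrarily large width. Such profiles bound the first layer of every input, so both scales lie in $\Lambda$. Their ratio can approach $p_+/p_-$, which proves (16).

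*General wiring in any dimension.* Let the hyperplane $v\cdot e=z_0\ge0$ have weight $m$. Put $p=J[v\cdot e<-z_0]$ and $q=J[v\cdot e<z_0]$, so that $p\le q$ and $p+q=K-m$. For $0<\eta<m/2$, take two levels with

$$
\pi(1)=2,\qquad\pi(2)=1,\qquad\theta_1=p+\eta,\qquad\theta_2=q+\eta .
$$

Choose both scales in the interval $\big((\theta_1+\theta_2)/K,\ 1\big)$.

Consider the profile with level $2$ on $x\cdot e<c$, level $1$ on $c\le x\cdot e<c+z_0$, and level $0$ elsewhere. Test 1 fails when $x\cdot e\ge c+z_0$, where it counts at most $p$. Test 2 fails when $x\cdot e\ge c$, where it counts at most $q$. So this profile does not increase under $T_\lambda$. Since $c$ is arbitrary, explosion is excluded.

To find a persisting input, choose $t_i>\theta_i/\lambda$ with $t_1\le t_2$ and $t_1+t_2<K$. We use the familiar extremal argument for dense subgraphs. Maximize

$$
\sum_{x\in B_1,\ y\in B_2}J(y-x)-t_1|B_1|-t_2|B_2|
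$$

over pairs of subsets of a large cube. Taking both sets equal to the cube gives a positive value, so both maximizing sets are nonempty. Deleting a point cannot increase the value. Hence every point of $B_1$ receives weight at least $t_1$ from $B_2$, and every point of $B_2$ receives weight at least $t_2$ from $B_1$.

Assign level $2$ to $B_2+Z$ and level $1$ to the rest of $B_1+Z$. Test 2 is passed on $B_2+Z$, and test 1 on $B_1+Z$. Test 1 is also passed on $B_2+Z$, by (18) and $t_1<K/2$. So this input satisfies $T_\lambda r\ge r$, and both scales lie in $\Lambda$. Their ratio can approach $K/(K-m+2\eta)$. Letting $\eta\to0$ proves (17).

## Discussion

The fine-tuning found in [1] cannot be removed by any admissible gain or learning rule as long as neurons take their smallest equilibrium. With the 41 inputs used there, the synaptic scale can vary by at most 5%. Steep logistic gains approach this value, and a particular gain may allow much less. With about $10^4$ inputs the limit is about 0.02% for the chain and about 1% for a square window. In both geometries static threshold units are already optimal.

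For Hebbian rules, the upper bounds also apply to the amplitude of $f$, which is the parameter varied in [1]. Multiply $f$ by $\tau>1$ and measure rates in units of $\tau$. This replaces $W(s,r)$ by $\tau W(\tau s,\tau r)\ge\tau W(s,r)$, so the new network dominates the one with scale $\tau\lambda$.

By (17), $\tau_J-1$ lies between $m/(K-m)$ and twice that value. Neither constant can be improved: the chain attains the upper one, and large squares approach the lower one. The best relative operating range stays bounded away from zero as $K$ grows if and only if a fixed fraction of the inputs lies on one hyperplane. For example, take a planar cross with four arms of length $k$. By (18) and the rectangle argument, the step network operates on $[1/(2k+1),1/k)$, a range of more than a factor of two for every $k$. The exact constant for general wirings in $d\ge2$ remains open.

The order $1/K$ for static one-dimensional couplings is already present in [3, 4], and the lower bound in (15) is a threshold-automaton calculation of the kind made in [5]. The new points are the sharp upper bounds over all admissible rules, the inequality (5), and the plastic constructions for general wiring.

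The hypotheses also show where a more robust design must differ. Our bounds do not cover inhibition, which stabilizes bumps in neural fields [10], or depression so strong that the drive falls with the presynaptic rate. Nor do they cover spatially patterned initial states of hysteretic units, a known source of robustness in neural integrators [11].
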